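# An Almost Everywhere Global Gauss–Newton Theorem for Complex Polynomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least squares problem $\|F(x)-y\|=\min$ for an arbitrary nonconstant polynomial mapping $F:\mathbb C^n\to\mathbb C^m$. Nothing is assumed about the rank of the Jacobian, the size of the residual, or the boundedness of level sets. For almost all complex data and almost all complex starting points, the Gauss–Newton path has finite length and ends at a local minimizer of maximal rank, near which the undamped method converges. Under the same conditions, a damped Gauss–Newton iteration with an explicit restart rule converges to such a minimizer, at least linearly. In particular, this iteration almost never produces diverging components in complex low-rank tensor approximation. A counter-example shows that the theorem on paths fails over the real numbers.

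## 1. Introduction

The refined Gauss–Newton–Mysovskii theorem of DEUFLHARD/POTRA [11] has three requirements. The starting point must be near a solution, the Jacobian must have full rank, and the problem must be *adequate*, which means that the residual is small compared with the curvature of the model. The rank-deficient case is left open there. Local theorems for deficient rank are due to BEN-ISRAEL [3], DEUFLHARD/HEINDL [10], DEDIEU/KIM [7] and ZENG [18]. The global theory of damped methods, from HARTLEY [12] to DEUFLHARD [9], works in a bounded region in which the Jacobian is assumed not to degenerate. Such hypotheses exclude the difficulties met in practice: the iterates may run into a drop of the rank, escape to infinity, or approach a minimizer at which full steps are unstable.

We show that for complex polynomial models the Gauss–Newton path meets none of these difficulties, apart from null sets of data and starting points (Theorem 3.5). Convergence of actual iterations follows (Theorems 4.2 and 4.3). The model itself is arbitrary and need not be generic. Finite-time rank loss is excluded for all holomorphic models, all data and almost all starting points (Theorem 2.3).

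The closest earlier results are the following. If the Jacobian has generically full row rank, the fitted values move along a straight line, which almost surely misses the critical values. This is the classical argument behind global Newton and continuation methods; compare HIRSCH/SMALE [13]. In a true least squares problem the fitted values move on a curved singular variety, and counting dimensions is not enough, as Section 5 shows. For holomorphic models of full column rank, it is known that nondegenerate minimizers attract the undamped iteration while saddle points repel it; see BAKHURIN et al. [2]. That result is local. QI/MICHAŁEK/LIM [16] prove that complex best approximations exist for almost all data, in contrast to the real case treated by DE SILVA/LIM [8]. Existence, however, does not keep the iterates of an algorithm bounded. HU/YE [14] use generic data to keep critical points away from singularities, and obtain linear rates under further assumptions on the algorithm. We know of no earlier theorem that gives boundedness and convergence of Gauss–Newton iterates for every complex polynomial model.

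The main tool is the observation that the holomorphic Gauss–Newton flow contracts a natural volume at an exactly constant rate, whatever the residual and the curvature. That control of volume lets a flow avoid small sets is an idea found in AIZENMAN [1]. To prevent escape to infinity we use the generalized critical values of RABIER [17] and KURDYKA/ORRO/SIMON [15].

## 2. Gauss–Newton Paths — the Holomorphic Case

Let $D\subset\mathbb C^n$ be open and connected, let $F:D\to\mathbb C^m$ be holomorphic and nonconstant, and let $y\in\mathbb C^m$. Our problem is

$$\|F(x)-y\|^2=\min . \tag{2.1}$$

Norms are Euclidean, and $S(a,\rho)$ is the open ball with center $a$ and radius $\rho$. Gradients, divergences and null sets refer to the underlying real spaces. The letters $c,C$ denote positive constants that may change from line to line.

Let $r\ge1$ be the maximal rank of $F'$ on $D$. Let $d_\alpha$ run through the $r\times r$ minors, write $\sigma_1\ge\sigma_2\ge\dots$ for singular values, and put

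$$w(x):=\sum_\alpha|d_\alpha(F'(x))|^2=\prod_{j=1}^r\sigma_j(F'(x))^2,\qquad D_r:=\{x\in D: w(x)>0\}. \tag{2.2}$$

The set $D\setminus D_r$ is null. On $D_r$ the ordinary Gauss–Newton correction

$$\Delta(x):=-F'(x)^+(F(x)-y) \tag{2.3}$$

is real analytic. The *Gauss–Newton path* from $x^0\in D_r$ is the maximal solution in $D_r$ of

$$\dot x=\Delta(x),\qquad x(0)=x^0,\qquad 0\le t<t_+ . \tag{2.4}$$

**Lemma 2.1** *On $D_r$ one has $\operatorname{div}(w\Delta)=-2r\,w$. Hence the flow of* (2.4) *multiplies the measure $w\,dx$ by $e^{-2rt}$.*

**Proof.** For an $m\times n$ matrix $A$ let $\operatorname{adj}_\alpha A$ be the $n\times m$ matrix with $(j,i)$ entry $\partial d_\alpha/\partial A_{ij}$. It is the adjugate of a submatrix, filled up with zeros. If $A$ has rank $r$, Moore's determinantal formula (see [4]) reads

$$\Big(\sum_\alpha|d_\alpha(A)|^2\Big)A^+=\sum_\alpha\overline{d_\alpha(A)}\,\operatorname{adj}_\alpha A . \tag{2.5}$$

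Indeed, (2.5) says that for every matrix $Y$ the derivative of $s\mapsto\sum_\alpha\overline{d_\alpha(A)}\,d_\alpha(A+sY)$ at $0$ equals $\sum_\alpha|d_\alpha(A)|^2\operatorname{tr}(A^+Y)$. By the Cauchy–Binet formula this statement is invariant under unitary changes of both bases, and for diagonal $A$ it is immediate.

Writing $d_\alpha$ for $d_\alpha(F'(x))$, we obtain

$$-w\Delta=\sum_\alpha\overline{d_\alpha}\,X_\alpha,\qquad X_\alpha(x):=\big(\operatorname{adj}_\alpha F'(x)\big)(F(x)-y).$$

The fields $X_\alpha$ are holomorphic. The columns of the adjugate of a Jacobian are divergence free (Piola's identity), so

$$\sum_j\frac{\partial (X_\alpha)_j}{\partial x_j}=\operatorname{tr}\big((\operatorname{adj}_\alpha F')F'\big)=r\,d_\alpha .$$

In terms of Wirtinger derivatives, the real divergence of any field $X$ is $2\operatorname{Re}\sum_j\partial X_j/\partial x_j$. These derivatives annihilate $\overline{d_\alpha}$. Therefore $\operatorname{div}(w\Delta)=-2r\sum_\alpha|d_\alpha|^2$. The last assertion is Liouville's formula. ■

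The next lemma will be used both in parameter space and in data space.

**Lemma 2.2** *Let $\varphi_t$ be a smooth local flow on a manifold, and let $I(p)$ be the interval of existence of the trajectory through $p$. Suppose that $\varphi_t$ multiplies a measure $\mu$ with smooth positive density by $e^{-2rt}$. If $b\ge0$ is $\mu$-integrable, then for almost every $p$*

$$\int_{I(p)\cap[-T,T]}b(\varphi_t(p))\,dt<\infty\qquad\text{for all }T>0 .$$

**Proof.** It suffices to consider integers $T$. By Tonelli's theorem and a change of variables, the $\mu$-integral of the left-hand side is at most $\int_{-T}^Te^{2rt}dt\int b\,d\mu$. ■

**Theorem 2.3** *Let $F$ be holomorphic and nonconstant, and let $y$ be arbitrary. For almost every $x^0\in D$, either $t_+=\infty$, or $x(t)$ has no accumulation point in $D$ as $t\to t_+$. In particular, almost no path runs into a drop of the rank in finite time.*

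**Proof.** Let $Q\subset D$ be compact. By (2.2), on $Q\cap D_r$ we have $\|F'^+\|\le Cw^{-1/2}$, $\|\nabla w\|\le Cw^{1/2}$ and $w\le C$. Hence

$$\|\dot x\|+\Big|\frac d{dt}\log w(x)\Big|\le\frac C{w(x)}\qquad\text{whenever }x(t)\in Q . \tag{2.6}$$

The function $b=\mathbf 1_Q/w$ is integrable with respect to $w\,dx$. Apply Lemma 2.2 to a sequence of sets $Q$ whose interiors exhaust $D$, and take $x^0$ outside the resulting null sets.

Suppose that $t_+<\infty$ and that $x(t)$ accumulates at $a\in D$. Choose one of the sets $Q$ with $a$ in its interior. By (2.6), the part of the path in $Q$ has finite length. It crosses each small spherical shell about $a$ only finitely often, so $x(t)\to a$. Again by (2.6), $\log w(x(t))$ remains bounded. Thus $a\in D_r$ and the path can be continued, a contradiction. ■

## 3. Global Convergence of Gauss–Newton Paths — the Polynomial Case

From now on $F:\mathbb C^n\to\mathbb C^m$ is a nonconstant polynomial mapping. The closure $V$ of $F(\mathbb C^n)$ is an irreducible algebraic variety of dimension $r$. By Chevalley's theorem, $F(\mathbb C^n)$ contains a nonempty Zariski open subset of $V$. We use the following known results.

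**(A)** [15] Let $G:\mathbb C^n\to\mathbb C^r$ be polynomial, $n\ge r$. Consider all limits of sequences $G(x^k)$ for which $(1+\|x^k\|)\,\sigma_r(G'(x^k))\to0$. These limits lie in a proper algebraic subset of $\mathbb C^r$.

**(B)** [6] Let $W\subset\mathbb C^m$ be algebraic of pure dimension $s$, and put $c_s=\pi^s/s!$. The $2s$-dimensional volume of $W\cap S(a,\rho)$ is at most $c_s\rho^{2s}\deg W$. If $a\in W$, it is at least $c_s\rho^{2s}$.

**(C)** [5] For a nonempty semialgebraic set $N$ one has $\dim(\overline N\setminus N)<\dim N$. Semialgebraic maps do not increase dimension. The critical values of a smooth semialgebraic map form a semialgebraic set of lower dimension than the target. Discrete semialgebraic sets are finite.

**Lemma 3.1** *There is an algebraic set $B\subsetneq V$ such that $M:=V\setminus B$ is a complex manifold and $F$ is a submersion of $\Omega:=F^{-1}(M)$ onto $M$. For each compact $Q\subset M$,*

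$$\|F'(x)^+\|\le C_Q(1+\|x\|)\qquad\text{whenever }F(x)\in Q . \tag{3.1}$$

**Proof.** Choose a coordinate projection $L:\mathbb C^m\to\mathbb C^r$ such that $G=LF$ has rank $r$ somewhere. Let $Z\subsetneq\mathbb C^r$ be the algebraic set given by (A). Let $B$ be the union of the singular locus of $V$, the set $V\cap L^{-1}(Z)$, and a proper algebraic subset of $V$ containing $V\setminus F(\mathbb C^n)$. Since $G$ has dense image, all three are proper subsets of the irreducible variety $V$. Hence $B\ne V$.

By compactness, $(1+\|x\|)\sigma_r(G'(x))$ has a positive lower bound on $F^{-1}(Q)$. The assertions follow from $\sigma_r(F')\ge\sigma_r(G')$. ■

The complement of $\Omega$ is a proper algebraic set. Let $P(z)$ be the orthogonal projection onto the tangent space $T_zM$, and put

$$f(z):=\tfrac12\|z-y\|^2,\qquad v(z):=P(z)(y-z)=-\operatorname{grad}_Mf(z).$$

For $x\in\Omega$ we have

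$$F'(x)\Delta(x)=v(F(x)),\qquad \Delta(x)=F'(x)^+v(F(x)). \tag{3.2}$$

Thus $F$ maps Gauss–Newton paths in $\Omega$ to trajectories of $\dot z=v(z)$.

Near $z\in M$, write $M$ as a graph $u\mapsto z+u+\phi(u)$ over $T_zM$. Here $\phi$ is holomorphic, has values in the normal space, and is $O(\|u\|^2)$. In these coordinates the metric is Euclidean up to $O(\|u\|^2)$. Expanding $f$ therefore gives

$$\operatorname{Hess}_Mf(z)=I-K(z),\qquad \operatorname{Re}\langle K(z)u,u\rangle=\operatorname{Re}\langle\phi''(0)[u,u],\,y-z\rangle, \tag{3.3}$$

where $K(z)$ is real linear and symmetric. This quadratic form changes sign when $u$ is replaced by $iu$. Hence the spectrum of $K(z)$ is symmetric about zero, a classical property of complex submanifolds which also underlies [2]. In particular,

$$\kappa(z):=\|K(z)\|\ \text{ is an eigenvalue of }K(z),\qquad \operatorname{div}_Mv=-2r . \tag{3.4}$$

Let $x^*\in\Omega$ be stationary, that is, $\Delta(x^*)=0$, and put $z^*=F(x^*)$. Then $v'(z^*)=K(z^*)-I$ on $T_{z^*}M$, and

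$$I+\Delta'(x^*)=\big(I-F'(x^*)^+F'(x^*)\big)+F'(x^*)^+K(z^*)F'(x^*). \tag{3.5}$$

We call $x^*$ *adequate* if $\kappa(z^*)<1$. By (3.3), an adequate point is a local minimizer of (2.1).

This agrees with the terminology of [11]. The derivative of $x\mapsto F'(x)^+(F(x^*)-y)$ at $x^*$ is the negative of the last term of (3.5), so it has spectral radius $\kappa(z^*)$. Thus $\kappa(z^*)<1$ means that condition (2.25.b) of [11] holds near $x^*$ with $\lambda_*<1$, in a suitable norm on the real parameter space.

**Lemma 3.2** *For every $y$ and almost every $z\in M$, the trajectory of $v$ through $z$ exists in $M$ for all $t\in\mathbb R$.*

**Proof.** We have $\|v(z)\|\le\|z-y\|$. On a bounded time interval a trajectory therefore stays in $M_R:=M\cap S(y,R)$ for some integer $R$, and its speed is at most $R$. This settles the case $B=\emptyset$. Otherwise put $\delta(z)=\operatorname{dist}(z,B)$. We claim that

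$$\operatorname{vol}\{z\in M_R:\delta(z)<\varepsilon\}\le C\varepsilon^2,\qquad 0<\varepsilon\le1 . \tag{3.6}$$

Let $W$ be an irreducible component of $B$, of dimension $s\le r-1$. Choose a maximal set of points in $W\cap S(y,R+1)$ with mutual distances at least $\varepsilon$. The balls of radius $\varepsilon/2$ about them are disjoint, so by (B) there are at most $C\varepsilon^{-2s}\le C\varepsilon^{2-2r}$ points. The balls of radius $2\varepsilon$ about the points chosen for all components cover the set in (3.6). By (B), each of these balls meets $V$ in volume at most $C\varepsilon^{2r}$. This proves (3.6).

Consequently $b=\mathbf 1_{M_R}/\delta$ is integrable. By (3.4), Lemma 2.2 applies to the volume of $M$. Along a trajectory in $M_R$, the locally Lipschitz function $\log\delta(z(t))$ has derivative at most $R/\delta(z(t))$ in modulus. For almost every trajectory, $\delta$ is therefore bounded away from zero on bounded time intervals. On such an interval the trajectory stays in a compact subset of $M$, so it cannot end in finite time. ■

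**Lemma 3.3** *There is a closed semialgebraic null set $E\subset\mathbb C^m$, depending only on $F$, such that for $y\notin E$:*

a) *$v$ has finitely many zeros, and $\kappa\ne1$ at each of them;*

b) *if $z^k\in M$, $z^k\to z$ and $v(z^k)\to0$, then $z\in M$ and $v(z)=0$.*

**Proof.** The normal bundle $N=\{(z,\nu):z\in M,\ \nu\perp T_zM\}$ is a semialgebraic manifold of real dimension $2m$. Put $e(z,\nu)=z+\nu$. Let $E$ be the closure of the union of $e(\overline N\setminus N)$ and the critical values of $e|_N$. By (C), $\dim E<2m$.

The zeros $z$ of $v$ correspond to the points $(z,y-z)\in N$. At such a point the derivative of $e|_N$ is the identity on normal directions, and it induces $I-K(z)$ on $T_zM$. If $y\notin E$, this operator is invertible. The zeros are then isolated, hence finite in number, and $\kappa\neq1$ by (3.4).

In b), the points $(z^k,\,y-z^k-v(z^k))\in N$ tend to $(z,y-z)$. Since $y\notin e(\overline N\setminus N)$, the limit lies in $N$. ■

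We also need a standard fact about unstable fixed points. A proof is included because our mappings need not be invertible.

**Lemma 3.4** *Let $\Phi$ be a $C^1$ mapping near a fixed point $p\in\mathbb R^d$, and let $\Phi'(p)$ have an eigenvalue of modulus greater than one. Then $p$ has an open neighborhood $U$ such that the points whose entire forward orbit lies in $U$ form a null set.*

**Proof.** Split $\mathbb R^d=X_1\oplus X_2$ according to the eigenvalues of $A=\Phi'(p)$ of modulus $>1$ and $\le1$. There are norms and numbers $1<a<b$ with $|Au|\ge b|u|$ on $X_1$ and $|As|\le a|s|$ on $X_2$. Use the maximum of the two norms. On a small ball $U$ about $p$, the map $\Phi-A$ has Lipschitz constant $\varepsilon<(b-a)/2$.

Suppose that two distinct points of $U$ differ by $(u,s)$ with $|u|\ge|s|$. Their images then differ by $(u_+,s_+)$ with

$$|u_+|\ge(b-\varepsilon)|u|\ge(a+\varepsilon)|u|\ge|s_+| .$$

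As $b-\varepsilon>1$, the two orbits cannot both remain in $U$. The set in question is thus a Lipschitz graph over a subset of $X_2\neq\mathbb R^d$. ■

**Theorem 3.5** *Let $F:\mathbb C^n\to\mathbb C^m$ be any nonconstant polynomial mapping, and let $E$ be the null set of Lemma 3.3.*

a) *For every $y$ and almost every $x^0$, the Gauss–Newton path exists for all $t\ge0$ and stays in $\Omega$.*

b) *For $y\notin E$ and almost every $x^0$, the path has finite length and converges exponentially to an adequate point $x^*\in\Omega$. In particular, $x^*$ is a local minimizer and $F'(x^*)$ has rank $r$.*

c) *For $y\notin E$, the stationary points in $\Omega$ form finitely many fibers of $F$, each a complex manifold of dimension $n-r$. The global minimum in* (2.1) *is attained at an adequate point.*

**Proof.** a) Preimages of null sets under the submersion $F:\Omega\to M$ are null. By Lemma 3.2, for almost every $x^0$ the trajectory $z(t)$ from $F(x^0)$ exists for all $t$. As long as the path stays in $\Omega$, we have $F(x(t))=z(t)$. If $z(t)$ lies in a compact set $Q\subset M$, then (3.1) and (3.2) give

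$$\|\dot x\|\le C_Q(1+\|x\|)\,\|\dot z\| . \tag{3.7}$$

Take $Q=z([0,T])$. By Gronwall's inequality, up to time $T$ the path stays in a closed bounded part of $F^{-1}(Q)$. This is a compact subset of $\Omega$, and $T$ is arbitrary.

b) For $t\ge0$ the trajectory is bounded, and $\int_0^\infty\|v(z(t))\|^2dt\le f(z(0))$. By Lemma 3.3.b, some sequence $z(t_k)$ with $t_k\to\infty$ tends to a zero $z^*\in M$ of $v$. This zero is isolated, so $\|v\|\ge c$ on any fixed small spherical shell about it. Each crossing of the shell lowers $f$ by a fixed amount. Hence $z(t)\to z^*$.

Suppose that $\kappa(z^*)>1$. The time-one map of $v$ has derivative $\exp(K(z^*)-I)$ at $z^*$, with the eigenvalue $e^{\kappa(z^*)-1}>1$. The flow maps are diffeomorphisms between open subsets of $M$. By Lemma 3.4, the points attracted to $z^*$ therefore form a null set. There are finitely many zeros, and none has $\kappa=1$. Thus $\kappa(z^*)<1$ for almost every $x^0$.

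In that case $v'(z^*)$ is negative definite, so $\|\dot z(t)\|\le Ce^{-ct}$. The set $Q=z([0,\infty))\cup\{z^*\}$ is compact in $M$. Now (3.7) shows first that $\log(1+\|x(t)\|)$ is bounded, and then that $\|\dot x(t)\|\le Ce^{-ct}$. The limit $x^*$ satisfies $F(x^*)=z^*$, so it lies in $\Omega$ and is adequate.

c) The first assertion follows from (3.2) and Lemma 3.3.a. The residual does not increase along a path, and the starting points in b) are dense. Hence its infimum is the smallest of its finitely many values at adequate points. ■

Part c) gives the form that local uniqueness takes for deficient rank: near $x^*$, the stationary points are exactly the points with the same fitted value. It also recovers, for polynomial models, the existence theorem of [16].

For exact data, the volume law also limits the share of starting values that can be lost to false minima.

**Proposition 3.6** *Let $y\in M$, and let $\mathcal A\subset M$ be the set of points whose trajectory tends to $y$. Every path starting in $F^{-1}(\mathcal A)$ converges to a solution of $F(x)=y$, and for all $\rho>0$*

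$$\operatorname{vol}(\mathcal A\cap S(y,\rho))\ \ge\ \frac{\operatorname{vol}(M\cap S(y,\rho))}{\deg V}. \tag{3.8}$$

**Proof.** Here $K(y)=0$, so the first assertion follows from (3.7) as above. Moreover, $\mathcal A$ is open and contains $V\cap S(y,\varepsilon)$ for some $0<\varepsilon<\rho$. By (B), this set has volume at least $c_r\varepsilon^{2r}$.

By Lemma 3.2, almost all of it can be moved backward along the flow for the time $t=\log(\rho/\varepsilon)$. Distances to $y$ grow at most by the factor $e^t$, while volume grows by $e^{2rt}$. The left-hand side of (3.8) is therefore at least $c_r\rho^{2r}$. The upper bound in (B) completes the proof. ■

## 4. Global Convergence of Damped Gauss–Newton Methods

We keep the polynomial setting and consider iterations

$$x^{k+1}=x^k+\lambda_k\Delta(x^k),\qquad k=0,1,\dots \tag{4.1}$$

For a parameter $\omega>0$, the damping factors will be chosen with

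$$\frac1{1+\omega\|\Delta(x^k)\|}\ \le\ \lambda_k\ \le\ \min\Big\{1,\frac1{\omega\|\Delta(x^k)\|}\Big\}. \tag{4.2}$$

The upper bound limits the step length to $1/\omega$. It has the form of the affine invariant damping factor in [9], but $\omega$ is not assumed to be a Lipschitz constant. We begin with a local lemma of the kind known from [2, 7, 10], in the form needed here.

**Lemma 4.1** *Let $x^*$ be adequate and let $\kappa(F(x^*))<\theta<1$. There are an open neighborhood $U$ of $x^*$ and a constant $C$ with the following property. For $x^0\in U$ and arbitrary $\lambda_k\in(0,1]$, the iterates* (4.1) *stay in a fixed compact subset of $\Omega$, and $g_k:=\|v(F(x^k))\|$ satisfies*

$$g_{k+1}\le\big(1-(1-\theta)\lambda_k\big)g_k,\qquad \sum_{j\ge k}\|x^{j+1}-x^j\|\le Cg_k . \tag{4.3}$$

*If* (4.2) *holds for some $\omega>0$, then $\lambda_k\to1$, the limit $\hat x$ satisfies $F(\hat x)=F(x^*)$, and*

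$$\limsup_{k\to\infty}\|x^k-\hat x\|^{1/k}\le\kappa(F(\hat x))<1 . \tag{4.4}$$

*If in addition $F(\hat x)=y$, the convergence is quadratic.*

**Proof.** For $x$ near $x^*$ put $z=F(x)$ and $u=v(z)$. By (3.2) we have $\|\Delta(x)\|\le C\|u\|$, and Taylor's formula gives

$$v\big(F(x+\lambda\Delta(x))\big)=(1-\lambda)u+\lambda\big(u+v'(z)u\big)+O(\lambda^2\|u\|^2).$$

Let $q(z)$ be the norm of $I+v'(z):T_zM\to\mathbb C^m$. This function is locally Lipschitz and equals $\kappa$ at $F(x^*)$. We obtain

$$g_{k+1}\le\big(1-\lambda_k+\lambda_k\,q(F(x^k))+C\lambda_kg_k\big)\,g_k . \tag{4.5}$$

Choose a closed ball in $\Omega$ about $x^*$ on which these estimates hold and $q\circ F+C\|v\circ F\|\le\theta$. Take it so small that its image contains no zero of $v$ other than $F(x^*)$. While $x^k$ is in this ball, the first inequality of (4.3) holds, and

$$\|x^{k+1}-x^k\|\le C\lambda_kg_k\le\frac C{1-\theta}(g_k-g_{k+1}).$$

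Summation shows that the iterates never leave the ball if $U$ is small enough. It also gives the second inequality of (4.3).

Since $\Delta$ is bounded on the ball, (4.2) implies $\inf\lambda_k>0$. Hence $g_k\to0$, $\lambda_k\to1$ and $F(\hat x)=F(x^*)$. By (4.3) and the smoothness of $v\circ F$, the quantities $g_k$ and $\|x^k-\hat x\|$ are comparable. Thus (4.5) yields (4.4). If $F(\hat x)=y$, then $\kappa(F(\hat x))=0$. Both $q(F(x^k))$ and $1-\lambda_k$ are then $O(g_k)$, so $g_{k+1}=O(g_k^2)$. ■

**Theorem 4.2** *Let $F$ be a nonconstant complex polynomial mapping and let $y\notin E$. For almost every $x^0$ there are numbers $\omega_0$ and $\ell_0$ such that, for every $\omega\ge\omega_0$, every iteration* (4.1), (4.2) *has the following properties:*

a) *it stays in $\Omega$, and $\sum_k\|x^{k+1}-x^k\|\le\ell_0$;*

b) *it converges to an adequate point $\hat x$ at the rate* (4.4), *and quadratically if $F(\hat x)=y$.*

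*With the upper choice in* (4.2), *only finitely many steps are damped.*

**Proof.** Take $x^0$ and $x^*$ as in Theorem 3.5.b, and $U$ as in Lemma 4.1. We may assume $\Delta(x^0)\ne0$, so that $\Delta\neq0$ along the path. Let $\gamma$ be the path parametrized by arc length, and choose $\ell$ with $\gamma(\ell)\in U$.

On a compact neighborhood of $\gamma([0,\ell])$ in $\Omega$, the field $\Delta$ is smooth and nonzero. There (4.2) implies

$$\lambda_k\Delta(x^k)=\frac1\omega\,\frac{\Delta(x^k)}{\|\Delta(x^k)\|}+O(\omega^{-2}).$$

Up to this error, (4.1) is Euler's method with step $1/\omega$ for $\gamma'=\Delta(\gamma)/\|\Delta(\gamma)\|$. The discrete Gronwall inequality gives $\|x^k-\gamma(k/\omega)\|=O(1/\omega)$ for $k\le\omega\ell$.

For large $\omega$, the iterate with index $\lfloor\omega\ell\rfloor$ therefore lies in $U$. The preceding steps have total length at most $\ell$. From then on Lemma 4.1 applies, and its bound on the length does not depend on $\omega$. ■

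The threshold $\omega_0$ need not be known. Consider the following method, which uses only $F$ and $F'$.

**Restarted method.** For $j=0,1,2,\dots$ put $\omega=2^j$ and iterate

$$x^{k+1}=H_\omega(x^k),\qquad H_\omega(x):=x+\frac{\Delta(x)}{1+\omega\|\Delta(x)\|}, \tag{4.6}$$

always from the same $x^0$. Abandon run $j$, and begin run $j+1$, as soon as the sum of its step lengths exceeds $2^j$.

**Theorem 4.3** *Let $F$ be a nonconstant complex polynomial mapping and let $y\notin E$. For almost every $x^0$, the restarted method abandons only finitely many runs. The final run converges to an adequate point $\hat x$ at the rate* (4.4), *and quadratically if $F(\hat x)=y$.*

**Proof.** By Lemma 3.3.a, the set $\Omega_0=\{x\in\Omega:\Delta(x)\ne0\}$ is the complement of a proper complex algebraic set. It is thus open, connected and of full measure. On $\Omega_0$ the map $H_\omega$ is real analytic, and by (2.5) it is semialgebraic.

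Its real Jacobian determinant does not vanish identically. Otherwise, by (C), $H_\omega(\Omega_0)$ would have dimension less than $2n$, and so would lie in the zero set of a nonzero real polynomial. The complement of such a zero set contains arbitrarily large balls, found far out in any direction in which the leading form is nonzero. This is impossible, because $\Omega_0$ is dense and $H_\omega$ moves each point by less than $1/\omega$.

The determinant therefore vanishes only on a null set, and preimages of null sets under $H_\omega|_{\Omega_0}$ are null. In particular, for almost every $x^0$ all iterates of all the maps $H_{2^j}$ lie in $\Omega_0$.

On $\Omega$ the map $H_\omega$ is $C^1$, and at a stationary point its derivative is (3.5). If $\kappa>1$ there, this derivative has the eigenvalue $\kappa$. Cover the stationary points with $\kappa>1$ by countably many of the neighborhoods from Lemma 3.4. An orbit converging to such a point eventually stays in one of these neighborhoods. By the preceding paragraph, this happens only for a null set of $x^0$, for each $j$.

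Take $x^0$ outside these null sets and the one in Theorem 4.2. Run $j$ is not abandoned if $2^j\ge\max\{\omega_0,\ell_0\}$, so there is a final run, possibly an earlier one. It has finite length. Hence $x^k\to\hat x$, and (4.6) forces $\Delta(x^k)\to0$. It follows that

$$v(F(x^k))=F'(x^k)\Delta(x^k)\to0 .$$

By Lemma 3.3, $F(\hat x)$ is a zero of $v$ in $M$ with $\kappa\neq1$. The case $\kappa>1$ has been excluded. Thus $\hat x$ is adequate, and Lemma 4.1 gives the rates. ■

By Theorem 3.5.c and (4.3), the limit is a global minimizer for all $x^0$ in some nonempty open set.

For tensor approximation the Jacobian is rank deficient everywhere and the level sets are unbounded. Theorem 4.3 nevertheless applies as it stands.

**Corollary 4.4** *Fix a tensor format of order $p\ge2$, a number of terms $s\ge1$, and a nonzero complex linear observation map $\mathcal L$, such as the identity or a selection of entries. For almost all complex data $y$ and almost all complex starting factors, the restarted method for*

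$$\Big\|\mathcal L\Big(\sum_{j=1}^sa_{1j}\otimes\dots\otimes a_{pj}\Big)-y\Big\|^2=\min$$

*converges at least linearly to a local minimizer. In particular, all factors $a_{ij}$ remain bounded.* ■

## 5. A Counter-Example for the Real Case

Over $\mathbb C$ the rank drops only in real codimension at least two. The following real example shows that this alone does not account for Theorem 2.3. Let $n=2$, $m=3$, $x=(\xi,\eta)$ and

$$F(x)=(\xi,\ \eta^2,\ \xi\eta),\qquad y=(y_1,-y_2,y_3),\qquad y_1>0,\quad |y_3|<2y_2 . \tag{5.1}$$

Then

$$w(x)=\det\big(F'(x)^TF'(x)\big)=\xi^2+4\eta^2+4\eta^4 . \tag{5.2}$$

The rank drops only at the origin, which has codimension two. The origin is not stationary, since the gradient of $\frac12\|F-y\|^2$ there is $(-y_1,0)$. Near the origin the normal equations give

$$\dot\xi=y_1+O(\|x\|),\qquad w\,\dot\eta=-2y_2\eta+y_3\xi+O(\|x\|^2). \tag{5.3}$$

Consider the triangle

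$$\mathcal T=\{(\xi,\eta):-\varepsilon<\xi<0,\ |\eta|<|\xi|\}.$$

For small $\varepsilon$ we have $y_1/2\le\dot\xi\le2y_1$ on $\overline{\mathcal T}\setminus\{0\}$. On the two sides $|\eta|=|\xi|\neq0$ we have

$$\frac d{dt}|\eta|\le-\frac{2y_2-|y_3|}{6|\xi|}<-2y_1\le\frac d{dt}|\xi| .$$

No path can leave $\mathcal T$ through these sides. Hence every path starting in $\mathcal T$ reaches the origin within the time $2\varepsilon/y_1$. For an open set of real data, an open set of paths thus ends at a nonstationary point of lower rank. The real analogues of Theorem 2.3 and Theorem 3.5.a, b are false.

The other restrictions in Theorem 3.5.b are also needed. For $F(\xi,\eta)=(\xi,\xi\eta)$ and $y=(0,1)$ there is no stationary point of rank two, so some data must be excluded. There are injective entire mappings $\mathbb C^2\to\mathbb C^2$ whose image is not dense (Fatou–Bieberbach). For data outside the closure of the image they have no stationary point, so "polynomial" cannot be replaced by "entire".

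Our results give no bound on the number of damped steps, and they do not cover the usual backtracking line searches. Real data form a null set in $\mathbb C^m$ and may belong to $E$. For such data the convergence theorems are guaranteed only after a generic complex perturbation, which can be arbitrarily small.

## References

[1] M. Aizenman: *A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$.* Duke Math. J. **45**, pp. 809–813 (1978).

[2] S. Bakhurin, R. Hildebrand, M. Alkousa, A. Titov, N. Yudin: *Optimization in complex spaces with the mixed Newton method.* J. Global Optim. **90** (2024).

[3] A. Ben-Israel: *A Newton–Raphson method for the solution of systems of equations.* J. Math. Anal. Appl. **15**, pp. 243–252 (1966).

[4] A. Ben-Israel, T. N. E. Greville: *Generalized Inverses: Theory and Applications.* 2nd ed., Springer, New York (2003).

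[5] J. Bochnak, M. Coste, M.-F. Roy: *Real Algebraic Geometry.* Springer, Berlin (1998).

[6] E. M. Chirka: *Complex Analytic Sets.* Kluwer, Dordrecht (1989).

[7] J.-P. Dedieu, M.-H. Kim: *Newton's method for analytic systems of equations with constant rank derivatives.* J. Complexity **18**, pp. 187–209 (2002).

[8] V. de Silva, L.-H. Lim: *Tensor rank and the ill-posedness of the best low-rank approximation problem.* SIAM J. Matrix Anal. Appl. **30**, pp. 1084–1127 (2008).

[9] P. Deuflhard: *Newton Methods for Nonlinear Problems. Affine Invariance and Adaptive Algorithms.* Springer, Berlin (2004).

[10] P. Deuflhard, G. Heindl: *Affine invariant convergence theorems for Newton's method and extensions to related methods.* SIAM J. Numer. Anal. **16**, pp. 1–10 (1979).

[11] P. Deuflhard, F. A. Potra: *A refined Gauss–Newton–Mysovskii theorem.* Preprint SC 91-4, Konrad-Zuse-Zentrum Berlin (1991).

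[12] H. O. Hartley: *The modified Gauss–Newton method for the fitting of non-linear regression functions by least squares.* Technometrics **3**, pp. 269–280 (1961).

[13] M. W. Hirsch, S. Smale: *On algorithms for solving $f(x)=0$.* Comm. Pure Appl. Math. **32**, pp. 281–312 (1979).

[14] S. Hu, K. Ye: *Generic linear convergence for algorithms of non-linear least squares over smooth varieties.* arXiv:2503.06877 (2025).

[15] K. Kurdyka, P. Orro, S. Simon: *Semialgebraic Sard theorem for generalized critical values.* J. Differential Geom. **56**, pp. 67–92 (2000).

[16] Y. Qi, M. Michałek, L.-H. Lim: *Complex best $r$-term approximations almost always exist in finite dimensions.* Appl. Comput. Harmon. Anal. **49**, pp. 180–207 (2020).

[17] P. J. Rabier: *Ehresmann fibrations and Palais–Smale conditions for morphisms of Finsler manifolds.* Ann. of Math. **146**, pp. 647–691 (1997).

[18] Z. Zeng: *A Newton's iteration converges quadratically to nonisolated solutions too.* arXiv:2101.09180 (2021).
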